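# Exact Constants, Unknown Mixing Times, and the Price of Not Tuning for Linear Composition Optimization and Gradient TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient temporal difference (GTD) methods evaluate a policy from off-policy data. For their unconstrained objective, Raj, Joulani, György and Szepesvári (2022) proved an $O(1/T)$ rate that is free of the strong-convexity parameter. Their algorithm must still know this parameter, and it needs a burn-in that depends on it. We give an adaptive step-size method with $O(d)$ memory that is told no problem parameter. Under Markov noise with unknown mixing time $\tau$, it attains the optimal rate $O(\tau/T)$, without logarithmic factors or projections, even for singular systems. For invertible systems, the same run comes arbitrarily close to the optimal leading constant. The only burn-in is $T\ge\tau^2\lambda_A^2$, where $\lambda_A$ bounds the sampled matrices. We prove that no untuned algorithm can lower the order of this threshold.

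## 1 INTRODUCTION

Off-policy evaluation with linear features can be carried out by the GTD family of algorithms (Sutton et al., 2009). In the unconstrained case, these algorithms solve

$$\min_{\theta\in\mathbb R^d}\ \ell(\theta),\qquad \ell(\theta)=\tfrac12\|b-A\theta\|_{M^{-1}}^2, \tag{1}$$

from a stream of noisy, possibly dependent estimates $(A_t,b_t,M_t)$, $t=1,\dots,T$. They store only a few vectors, and they use the sampled matrices only in matrix-vector products.

Let $\beta$ and $\mu$ be lower bounds on the eigenvalues of $M$ and $A^\top M^{-1}A$, and let $\lambda_A$ and $\lambda_M$ bound $\|A_t\|$ and $\|M_t\|$. The main theorem of Raj et al. (2022, Theorem 1) gives the rate $O(1/(\beta T))$ for a restarted method whose first epoch has length of order $(\mu\beta)^{-2}$. Their Theorem 5 extends it to Markov noise, at the cost of a factor $\log T$ for geometrically mixing chains. Two questions remain.

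1. **Prior knowledge.** The method is tuned with $\mu,\beta,\lambda_A,\lambda_M$, and under Markov noise its first epoch also depends on the mixing time. Raj et al. leave open the design of an unconstrained method that needs no prior knowledge. Can such a method keep the fast rate?
2. **Dependence on the problem.** Can $\mu$ and $\beta$ be removed from the burn-in? Can the worst-case factor $1/\beta$ be replaced, in the leading term, by the exact statistical constant?

We answer both questions with one algorithm.

### 1.1 Contributions

Let $R$ be the initial distance to a solution, $\sigma^2$ a bound on the long-run variance of the noise at that solution, and $\tau$ the mixing time. Section 2 gives the definitions.

- **The optimal rate without prior knowledge.** Given only the sample budget $T$, our algorithm satisfies
$$\mathbb E\,\ell(\hat\theta)\le C\,\frac{\sigma^2+(1+\tau\lambda_A^2)R^2}{\beta T}\qquad\text{for } T\ge\max\{14,\tau^2\lambda_A^2\},$$
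where $C$ is an absolute constant and $\mu=0$ is allowed (Theorem 1 and Corollary 2). If $\tau\lambda_A$ is known, the bound holds for all $T\ge14$.
- **The exact constant.** If $\mu>0$, the leading term is $\operatorname{tr}(M^{-1}\Sigma)/(2T)$, up to a factor that can be set arbitrarily close to one. Here $\Sigma$ is the long-run covariance of the noise at the solution. The remainder is the bound above multiplied by $O((1+\tau\lambda_A^2)/(\mu\beta T))$. The relevant time scale is thus $(\mu\beta)^{-1}$ rather than $(\mu\beta)^{-2}$.
- **The price of not tuning.** Below the threshold, the $\sigma^2$ term of our bound is multiplied by $\tau^2\lambda_A^2/T$. Every algorithm that matches our guarantee on noiseless problems must pay this factor (Theorem 3).

The algorithm halves its step size whenever a primal-dual certificate fails. The certificate is checked on fresh samples, and the check needs no estimate of a variance or a mixing time.

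### 1.2 Related Work

Earlier guarantees differ in what they require the user to know.

- **Tuned methods that use curvature.** Besides Raj et al. (2022), this group includes the two-time-scale bounds of Kaledin et al. (2020) and Haque et al. (2024). The optimal asymptotic constant goes back to Polyak and Juditsky (1992), and Mou et al. (2021) give instance-optimal finite-time bounds under Markov noise. In these finite-time results, the step-size conditions and remainders depend on a stability margin.
- **Tuned methods that do not use curvature.** The closest result is that of Mou et al. (2020), who prove an $O(1/T)$ bound for averaged linear stochastic approximation with no stability margin. Applied to a bilinear game, it gives a $\mu$-free rate for (1), with i.i.d. data and a step size tuned to the matrix and its noise. Sarkar and Aggarwal (2026) obtain a comparable residual rate, up to logarithms, for nonexpansive maps driven by a finite chain. They need the radius and the mixing constants, and their bound grows with the number of states.
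- **Adaptive methods.** Jacobsen and Chan (2021) give parameter-free GTD methods with duality gap $\tilde O(1/\sqrt T)$ on compact sets. Dorfman and Levy (2022) adapt to the mixing time in first-order optimization, up to logarithms. For on-policy TD(0), Li et al. (2026) reduce the tuning requirements, and Lee and Orabona (2026) remove projections and knowledge of the curvature when the mixing time is known. TD(0) can diverge off-policy, so these two results do not apply to (1).

| | Prior information | Rate | Valid from | Noise |
|---|---|---|---|---|
| Raj et al., Thm. 1 | $\mu,\beta,\lambda_A,\lambda_M$ | $1/(\beta T)$ | $(\mu\beta)^{-2}$ | i.i.d. |
| Raj et al., Thm. 5 | $\mu,\beta,\lambda_A,\lambda_M,\tau$ | $\tau\log T/(\beta T)$ | at least $\tau(\mu\beta)^{-2}$ | Markov |
| Mou et al. (2020) | size of $A$ and its noise | $1/(\beta T)$ | the start | i.i.d. |
| Jacobsen and Chan | compact feasible sets | $\tilde O(1/\sqrt T)$ | the start | i.i.d. |
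| Corollary 2(i) | none | $\tau/(\beta T)$ | $\tau^2\lambda_A^2$ | Markov |
| Corollary 2(ii) | $\tau\lambda_A$ | $\tau/(\beta T)$ | the start | Markov |

*Table 1: Guarantees for (1) whose rate is free of $\mu$. Noise levels and $R$ are suppressed.*

Several of our tools are borrowed. The saddle-point view of GTD is due to Liu et al. (2018). The conserved energy of alternating updates appears in Bailey et al. (2020). Martingale approximation and perturbed Lyapunov functions are standard (Kushner and Yin, 2003), and Lemma 3.2 is a discrete analogue of a classical drawdown estimate (Lehoczky, 1977). Recentering on a long batch follows Frostig et al. (2015). Certificates and validation are used for parameter-free convex optimization by Carmon and Hinder (2022) and Lawrence et al. (2025). Our lower bound adapts the rare-sample argument of Carmon and Hinder (2024), Attia and Koren (2024), and Khaled and Jin (2024).

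## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^j}=(\mathbb E\|X\|^j)^{1/j}$. The samples are adapted to a filtration $(\mathcal F_t)_{t\ge0}$, so $(A_t,b_t)$ is $\mathcal F_t$-measurable. We put $\tilde A_t=A_t-A$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

**Assumption 2.1.** $M\succeq\beta I$ for some $\beta>0$, and $A\theta^*=b$ for some $\theta^*$.

Let $\mu\ge0$ satisfy $A^\top M^{-1}A\succeq\mu I$, and let $s$ be the smallest singular value of $A$. Then $s^2\ge\mu\beta$. The noise at the solution is $\xi_t=b_t-A_t\theta^*$.

**Assumption 2.2.** There are $\nu,\sigma\ge0$ and an integer $\tau\ge1$ such that, almost surely,

$$\|\tilde A_t\|\le\nu\quad(1\le t\le T),\qquad \sum_{t'=t+1}^{T}\big\|\mathbb E[\tilde A_{t'}\mid\mathcal F_t]\big\|\le\tau\nu\quad(0\le t<T).$$

In addition, $\mathbb E\|\sum_{t\in I}\xi_t\|^2\le\sigma^2|I|$ for every interval $I\subseteq\{1,\dots,T\}$.

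We may always take $\tau\le T$. If $\|A\|,\|A_t\|\le\lambda_A$, we may take $\nu\le2\lambda_A$ in both settings below.

**The i.i.d. setting.** Conditionally unbiased samples satisfy Assumption 2.2 with $\tau=1$ and $\sigma^2=\sup_t\mathbb E\|\xi_t\|^2$. The vectors $b_t$ need not be bounded.

**The Markov setting.** Let the samples be bounded functions of a Markov chain with stationary means $A$ and $b$, started anywhere. If its mixing time is $t_{\rm mix}$, the total variation distance from stationarity after $k$ steps is at most $2^{-\lfloor k/t_{\rm mix}\rfloor}$. Summing over $k$ gives Assumption 2.2 with $\tau=4t_{\rm mix}$ and $\sigma^2=3\tau\sup\|\xi_t\|^2$. If we know only that the distance is at most $\delta$ at all lags above $\tau_0$, we can take $\tau=\lceil\tau_0+2\delta T\rceil$.

Under Assumption 2.1 the minimizers of $\ell$ do not depend on $M$, and our algorithm never reads $M_t$.

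## 3 FROM SADDLE POINTS TO CHECKABLE CERTIFICATES

We first consider solving $Ax\approx r$ for a known vector $r$. For all $u$ and $y$,

$$\langle r,y\rangle\le\|r-Au\|\,\|y\|+\|u\|\,\|A^\top y\|. \tag{2}$$

A suitable $y$ therefore certifies that no short vector $u$ has a much smaller residual than our candidate. An *epoch* with parameters $(r,\eta,k,L)$ looks for a candidate and a certificate together. Put $\gamma=1/(\eta k)$.

**Updates.** Starting from $x_0=y_0=0$, use $k$ samples to compute

$$y_t=y_{t-1}+\eta(r-A_tx_{t-1}),\qquad x_t=x_{t-1}+\eta A_t^\top y_t. \tag{3}$$

With weights $\alpha_t=\frac{2(k-t+1)}{k(k+1)}$, let $\bar x=\sum_t\alpha_tx_{t-1}$ and $\bar y=\sum_t\alpha_t(y_{t-1}+y_t)/2$.

**Audits.** On each of $L$ further blocks of $k$ samples, indexed from one within the block, compute

$$W^x=\frac1k\max_{j\le k}\Big\|\sum_{t\le j}(r-A_t\bar x)\Big\|,\qquad W^y=\frac1k\max_{j\le k}\Big\|\sum_{t\le j}A_t^\top\bar y\Big\|.$$

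Let $p=\gamma\|\bar x\|+\max W^x$ and $q=\gamma\|\bar y\|+\max W^y$, with maxima over the $L$ blocks. The epoch *passes* if

$$pq<200\,\gamma\,\langle r,\bar y\rangle. \tag{4}$$

We will show that an audit rarely understates a residual (Lemma 3.2), and that an epoch with a small step size rarely fails (Lemma 3.4).

Each lemma concerns consecutive samples at a deterministic position in the stream, renumbered from one. Probabilities and expectations are conditional on the preceding history, on which $r,v,\eta,\delta$ may depend. Lemmas 3.1 and 3.2 also hold for the transposed matrices.

**Lemma 3.1 (Partial sums).** Let $Y_j=\sum_{t\le j}\tilde A_tv$. Then $\big\|\max_{j\le k}\|Y_j\|\big\|_{L^2}\le11\nu\sqrt{\tau k}\,\|v\|$.

*Proof.* Put $c=\nu\|v\|$ and $N_j=\mathbb E[Y_k\mid\mathcal F_j]-\mathbb E[Y_k\mid\mathcal F_0]$. By Assumption 2.2, this martingale satisfies

$$\|N_j-Y_j\|\le2\tau c,\qquad \|N_j-N_i\|\le(j-i+2\tau)c\quad(i\le j). \tag{5}$$

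If $\tau>k$, the trivial bound $kc$ suffices. Otherwise, split the block into at most $2k/\tau$ groups of at most $\tau$ steps. Orthogonality of the increments gives $\mathbb E\|N_k\|^2\le18k\tau c^2$. By Doob's inequality and (5), the norm in the statement is at most $(2\sqrt{18}+2)c\sqrt{\tau k}$. ∎

**Lemma 3.2 (Reliability of an audit).** Let $\rho=\|r-Av\|$ and $\delta>0$. Then

$$\mathbb P\Big(\frac1k\max_{j\le k}\Big\|\sum_{t\le j}(r-A_tv)\Big\|\le\delta\Big)\le(3/5)^{\frac{\rho}{3\delta+9\tau\nu\|v\|/k}-1}.$$

*Proof.* Assume $\rho>0$. With $N_j$ and $c$ as above, put $N_j'=\langle N_j,r-Av\rangle/\rho$ and $g=k\delta+3\tau c$. By (5), the martingale $N'$ has increments of size at most $g$. On the event in question, $|N'_j-j\rho|\le g$ for all $j\le k$.

Cut the path of $N'$ into legs. A leg ends, and the next begins, when $N'$ first moves more than $2g$ from its value at the start of the leg. A leg thus moves by at most $3g$. Let $\pi$ be the conditional probability that a given leg ends by time $k$ with an upward move. Optional stopping gives $2g\pi\le3g(1-\pi)$, so $\pi\le3/5$.

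On the event, $N'_j-N'_i\ge-2g$ for $i\le j$, so every completed leg moves upward. Also $N_k'\ge k\rho-g$, and the unfinished leg contributes at most $2g$. Hence at least $k\rho/(3g)-1$ legs are completed. Multiplying the conditional probabilities proves the claim. ∎

To analyze (3), we split each update into two half-steps. Put $z_{2t-1}=(x_{t-1},y_t)$ and $z_{2t}=(x_t,y_t)$. Then

$$z_l=(I+\eta G_l+\eta\tilde G_l)z_{l-1}+\eta f_l.$$

For odd $l$, $G_l(x,y)=(0,-Ax)$ and $f_l=(0,r)$. For even $l$, $G_l(x,y)=(A^\top y,0)$ and $f_l=0$. The map $\tilde G_l$ is defined like $G_l$, with $\tilde A_{\lceil l/2\rceil}$ in place of $A$. A superscript $\circ$ marks the run in which every $A_t$ equals $A$, and we set $D^2=\frac1k\sum_{t=1}^k\|z^\circ_{2t}\|^2$.

**Lemma 3.3 (The noiseless run).** Suppose $\eta\|A\|\le1$. Every product of consecutive factors $I+\eta G_l$, and its inverse, has norm at most $\sqrt3$. Moreover,

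$$\|\bar x^\circ\|,\|\bar y^\circ\|\le2D,\qquad \|r-A\bar x^\circ\|,\|A^\top\bar y^\circ\|\le2\gamma D,\qquad \langle r,\bar y^\circ\rangle\ge\gamma D^2/4, \tag{6}$$

and $\|z_l^\circ\|\le9D$ for all $l\le2k$.

*Proof.* Let $Q_\pm(x,y)=\|x\|^2+\|y\|^2\pm\eta\langle y,Ax\rangle$. Both forms lie between $\frac12\|(x,y)\|^2$ and $\frac32\|(x,y)\|^2$. Expanding gives

$$Q_+(x,y-\eta Ax)=Q_-(x,y),\qquad Q_-(x+\eta A^\top y,y)=Q_+(x,y),$$

which proves the first claim.

Next, the noiseless updates telescope:

$$\eta\sum_{t\le j}(r-Ax^\circ_{t-1})=y^\circ_j,\qquad \eta\sum_{t\le j}A^\top(y^\circ_{t-1}+y^\circ_t)=x^\circ_{j-1}+x^\circ_j,$$
$$\eta\sum_{t\le j}\langle r,y^\circ_{t-1}+y^\circ_t\rangle=Q_-(x_j^\circ,y_j^\circ).$$

The last identity follows by expanding $\|y^\circ_t\|^2-\|y^\circ_{t-1}\|^2$ and $\|x^\circ_t\|^2-\|x^\circ_{t-1}\|^2$ with (3) and adding. For any sequence $(u_t)$,

$$\sum_{t=1}^k\alpha_tu_t=\frac{2\gamma}{k+1}\sum_{j=1}^k\eta\sum_{t\le j}u_t. \tag{7}$$

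These identities, the bound $\alpha_t\le2/(k+1)$, and Cauchy–Schwarz give (6).

Finally, for any $u$, the sequence $z_l^\circ-(u,0)$ obeys the noiseless recursion with $r-Au$ in place of $r$. The first claim therefore yields
$$\|z_l^\circ\|\le(1+\sqrt3)\|u\|+\sqrt3\,\|r-Au\|/\gamma.$$
For $u=\bar x^\circ$, the right side is at most $9D$. ∎

**Lemma 3.4 (Small steps pass).** Suppose $r\ne0$ and $\eta\|A\|\le1$, and put $\epsilon=\eta\nu\sqrt{\tau k}$. An epoch with $L\ge1$ audits fails with probability at most $CL\epsilon$.

*Proof.* We may assume $\epsilon\le1/48$. Note that $D>0$, because $y_1^\circ=\eta r$.

*Step 1: removing the noiseless motion.* Define
$$U_l=(I+\eta G_l)\cdots(I+\eta G_1),\qquad e_l=z_l-z^\circ_l,\qquad g_l=\eta\sum_{i\le l}\tilde G_iz_{i-1}.$$
Consider the vector $v_l=(U_l^{-1}e_l,\ g_l,\ 9D)$. We have $z_l=J_lv_l$, where $J_l=[\,U_l,\ 0,\ z_l^\circ/(9D)\,]$. Since $e_l=(I+\eta G_l)e_{l-1}+\eta\tilde G_lz_{l-1}$,

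$$v_l=(I+K_l)v_{l-1},\qquad K_l=\eta\begin{bmatrix}U_l^{-1}\\ I\\ 0\end{bmatrix}\tilde G_l\,J_{l-1}.$$

The two outer matrices in $K_l$ are fixed given the history before the epoch. Each has norm at most $2$, by Lemma 3.3. In particular, $\|K_l\|\le a:=4\eta\nu$.

*Step 2: a Lyapunov bound.* Let $\mathcal H_l=\mathcal F_{\lceil l/2\rceil}$, $\tau'=\min\{\tau,k\}$, and $P_l=\sum_{i=l+1}^{2k}\mathbb E[K_i\mid\mathcal H_l]$. Each sample is used in two half-steps, so
$$\|P_l\|\le(1+2\tau')a\le h:=3\tau'a\le12\epsilon\le1/4.$$
Put $V_l=\|v_l\|^2+2\langle v_l,P_lv_l\rangle$, which lies between $(1-2h)\|v_l\|^2$ and $(1+2h)\|v_l\|^2$. Because $P_{l-1}=\mathbb E[K_l+P_l\mid\mathcal H_{l-1}]$,

$$\mathbb E[V_l\mid\mathcal H_{l-1}]\le V_{l-1}+(a^2+4ah+2a^2h)\|v_{l-1}\|^2\le(1+12ah)V_{l-1}.$$

Now $ah\le48\epsilon^2/k$, so for $l\le2k$,
$$\mathbb E\|v_l\|^2\le\frac{1+2h}{1-2h}\,e^{1152\epsilon^2}\,81D^2\le(1+C\epsilon)\,81D^2.$$
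The last coordinate of $v_l$ contributes exactly $81D^2$. Subtracting it gives $\mathbb E\|e_l\|^2+\mathbb E\|g_l\|^2\le C\epsilon D^2$.

*Step 3: the averages.* We have
$$e_{2j}-g_{2j}=\eta\sum_{t\le j}\big(A^\top(y_t-y_t^\circ),\ -A(x_{t-1}-x_{t-1}^\circ)\big).$$
Together with (7) and Step 2, this shows that
$$\delta:=\|\bar x-\bar x^\circ\|+\|\bar y-\bar y^\circ\|+\frac{\|A(\bar x-\bar x^\circ)\|+\|A^\top(\bar y-\bar y^\circ)\|}{\gamma}$$
satisfies $\mathbb E\delta^2\le C\epsilon D^2$. Thus $\delta\le D/16$ except with probability $C\epsilon$. On that event, writing $r=(r-A\bar x^\circ)+A\bar x^\circ$ and using (6) gives
$$\langle r,\bar y\rangle\ge\langle r,\bar y^\circ\rangle-2\gamma D\delta\ge\gamma D^2/8.$$

*Step 4: the audits.* On the same event, $\|\bar x\|,\|\bar y\|\le3D$. By Lemma 3.1, each $W^x$ exceeds $\|r-A\bar x\|$ by at most a nonnegative variable of conditional mean at most $33\epsilon\gamma D$. The same holds for $W^y$ and $\|A^\top\bar y\|$. Except with probability $CL\epsilon$, all $2L$ of these variables are at most $\gamma D/2$. Then (6) gives $p,q<5\gamma D$, and (4) holds. ∎

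## 4 CONVERGENCE RESULTS WITHOUT PRIOR KNOWLEDGE

**Restarting.** As in Raj et al. (2022), the epoch length doubles at each restart. Here, however, the step size is halved only after a failure. Short epochs receive more audits, which makes the union bound over epochs summable.

> **Algorithm 1: Solve$(r)$**, with parameters $n=2^S$ and $\eta_0>0$
>
> 1. If $r=0$, return $(0,0,0)$. Otherwise store $(0,\|r\|,1)$ and set $\eta=\eta_0$.
> 2. For $i=1,\dots,S$, run an epoch with parameters $(r,\eta,2^i,S-i+1)$.
>    - If it passes, replace the stored triple by $(\bar x,\ p,\ \gamma\|\bar y\|/q)$.
>    - If it fails, halve $\eta$.
> 3. Return the stored triple $(x,p,\omega)$.

A call uses at most $\sum_i2^i(S-i+2)\le6n$ samples. We allot it exactly $6n$ and discard any that remain. For the analysis, define

$$\kappa=1+\eta_0(\|A\|+\tau\nu),\qquad \bar\gamma=\frac{1/\eta_0+\|A\|}{n}+\nu\sqrt{\frac\tau n}.$$

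**Lemma 4.1 (Guarantee for Solve).** There are random variables $Z\ge1$ and $\gamma>0$, determined by the end of the call, such that

$$\|r-Ax\|\le Zp,\qquad \gamma\|x\|\le p,\qquad \omega\le1,\qquad s\omega\le Z\gamma, \tag{8}$$
$$p\le200\big(\omega\|r-Au\|+Z\gamma\|u\|\big)\quad\text{for all }u. \tag{9}$$

Conditionally on the history before the call, $\|Z\|_{L^j}\le C_j\kappa$ and $\|\gamma\|_{L^j}\le C_j\bar\gamma$ for every $j\ge1$, where $C_j$ depends only on $j$. If $r\ne0$, then $p,\omega>0$.

*Proof.* If $r=0$, take $Z=1$ and $\gamma=\bar\gamma$. Suppose $r\ne0$. Then $p>0$ in every epoch, and (4) forces $\bar y\ne0$ and $q>0$ in a passed epoch.

Let $F$ be the total number of failures, and put $\gamma=2^F/(\eta_0n)$. This equals $1/(\eta k)$ for the last passed epoch, and it equals $1/\eta_0$ if no epoch passes. Let $Z$ be the maximum of $\kappa$ and of the ratios $\|r-A\bar x\|/p$ and $\|A^\top\bar y\|/q$ over all passed epochs.

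*The inequalities.* Take $y=\bar y$ and $q$ from the last passed epoch. If there is none, take $y=r/\|r\|$ and $q=\gamma$. In both cases,
$$\omega=\gamma\|y\|/q\le1,\qquad \|A^\top y\|\le Zq,\qquad pq\le200\gamma\langle r,y\rangle.$$
Now (8) follows from the definitions and $s\|y\|\le\|A^\top y\|$. Inequality (9) follows from (2).

*Moments of $Z$.* Fix $z\ge18\kappa$ and an epoch, and put $\rho=\|r-A\bar x\|$. If $\rho>zp$, then $\|\bar x\|/k\le\eta_0\rho/z$, and all $L$ audits have $W^x\le\rho/z$. The first condition is determined before the audits. By Lemma 3.2, applied to the audits in turn, this event has probability at most $\pi^L$, where $\pi=(3/5)^{z/(9\kappa)-1}\le3/5$. The dual ratio is treated in the same way, with $r=0$ and transposed matrices. Each value of $L$ occurs in only one epoch, so
$$\mathbb P(Z>z)\le2\sum_{L\ge1}\pi^L\le5\pi.$$
This exponential tail gives the moment bounds.

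*Moments of $\gamma$.* Put $\eta^{(l)}=2^{-l}\eta_0$. Let $l_*$ be the least $l\ge0$ with $\eta^{(l)}(\|A\|+\nu\sqrt{\tau n})\le1$. Then $2^{l_*}/(\eta_0n)\le2\bar\gamma$.

If $F\ge l+1$, some epoch fails with step size $\eta^{(l)}$. The event that epoch $i$ uses this step size is determined before that epoch, and it implies $F\ge l$. For $l\ge l_*$, Lemma 3.4 therefore gives

$$\mathbb P(F\ge l+1)\le\mathbb P(F\ge l)\sum_{i=1}^SC(S-i+1)\,\eta^{(l)}\nu\sqrt{\tau2^i}\le C\,2^{-(l-l_*)}\,\mathbb P(F\ge l).$$

Hence $\mathbb P(F\ge l_*+i)\le C^i2^{-i(i-1)/2}$ for all $i\ge0$. It follows that $\|2^{F-l_*}\|_{L^j}\le C_j$. ∎

**The full method.** The main algorithm computes a pilot estimate, measures its residual on a long block, and corrects it. On a nearly singular problem the pilot can be long enough to make this measurement very noisy. The last line guards against that case.

> **Algorithm 2**, with initial point $\theta_0$, step size $\eta_0>0$, and a power of two $n\le T/14$
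>
> 1. Let $r$ be the mean of $b_t-A_t\theta_0$ over the first $n$ samples.
> 2. Let $(x,p,\omega)=\text{Solve}(r)$ and $\theta_1=\theta_0+x$.
> 3. Over the next $m=T-13n$ samples, let $r'$ be the mean of $b_t-A_t\theta_1$, and let $\hat a$ be the mean of $A_tx$.
> 4. Let $(x',p',\omega')=\text{Solve}(r')$.
> 5. If $\omega\|r-\hat a\|\le p$, return $\hat\theta=\theta_1+x'$. Otherwise return $\hat\theta=\theta_1$.

The algorithm makes one pass, stores $O(d)$ numbers, and uses at most two matrix-vector products per sample.

Put $R=\|\theta_0-\theta^*\|$. Let $\bar\xi$ be the mean of $\xi_t$ over the block in line 3, and put $\mathcal E=\frac12\mathbb E\|\bar\xi\|_{M^{-1}}^2$. For invertible $A$, this is the expected loss of the idealized estimate $\theta^*+A^{-1}\bar\xi$. For i.i.d. noise with covariance $\Sigma$, it equals $\operatorname{tr}(M^{-1}\Sigma)/(2m)$.

**Theorem 1.** Under Assumptions 2.1 and 2.2, Algorithm 2 satisfies the following for every $\eta_0>0$ and every power of two $n\le T/14$.

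(a) Whether or not $A$ is invertible,
$$\mathbb E\,\ell(\hat\theta)\le\frac C\beta\Big(\kappa^2\frac{\sigma^2}{n}+\kappa^6\bar\gamma^2R^2\Big).$$

(b) If $\mu>0$, then also
$$\sqrt{\mathbb E\,\ell(\hat\theta)}\le\sqrt{\mathcal E}+\frac{C\kappa^4\bar\gamma}{\sqrt{\mu\beta}}\cdot\frac{\sigma/\sqrt n+\bar\gamma R}{\sqrt\beta}.$$

*Proof.* Put $u=\theta^*-\theta_0$ and $\Delta=\sigma/\sqrt n+\bar\gamma R$. Let $w$ and $w'$ be the means of $\xi_t+\tilde A_tu$ over the blocks in lines 1 and 3. By Lemma 3.1 and $m\ge n$,

$$r=Au+w,\qquad r'=(r-\hat a)+w'-w,\qquad \|w\|_{L^2},\|w'\|_{L^2}\le C\Delta. \tag{10}$$

Let $(Z,\gamma)$ and $(Z',\gamma')$ be given by Lemma 4.1 for the two calls. Put $\Lambda=\|\hat a-Ax\|/\|x\|$, with $\Lambda=0$ if $x=0$. Given the history before line 3, the $L^2$ norm of $\Lambda$ is at most $11\bar\gamma$. We bound products of these variables by conditioning on the lines in reverse order, using Hölder's inequality within each call.

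Since $b-A\theta_1=(r-Ax)-w$, inequalities (8) and (9) give

$$\|b-A\theta_1\|\le C\big(Z\|w\|+Z^2\gamma R\big),\qquad \|b-A\theta_1\|_{L^2}\le C\Big(\frac{\kappa\sigma}{\sqrt n}+\kappa^2\bar\gamma R\Big). \tag{11}$$

Let $\mathcal A$ be the event that line 5 accepts the correction, and put $e=\|r-\hat a\|$. By (8),

$$e\le Zp+\Lambda\|x\|\le p\,(Z+\Lambda/\gamma). \tag{12}$$

*Part (a).* We claim that on $\mathcal A$,
$$e\le400\big(\|w\|+Z^2\gamma R+Z\Lambda R\big).$$
If $r=0$, then $e=0$. Otherwise $\omega>0$, and there are two cases.

- If $\omega\|w\|\ge Z\gamma R$, then (9) gives $\omega e\le p\le400\,\omega\|w\|$.
- If $\omega\|w\|<Z\gamma R$, then (9) gives $p\le400Z\gamma R$, and we apply (12).

This proves the claim. With (10), it implies $\|1_{\mathcal A}\,r'\|_{L^2}\le C(\sigma/\sqrt n+\kappa^2\bar\gamma R)$.

For the second call, (8) and (9) with comparator zero give $\|Ax'\|\le201Z'\|r'\|$. Therefore

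$$\|b-A\hat\theta\|_{L^2}\le\|b-A\theta_1\|_{L^2}+C\kappa\|1_{\mathcal A}\,r'\|_{L^2}\le C\Big(\frac{\kappa\sigma}{\sqrt n}+\kappa^3\bar\gamma R\Big).$$

Part (a) follows because $\ell(\theta)\le\|b-A\theta\|^2/(2\beta)$.

*Part (b).* We prove the bound with $s\ge\sqrt{\mu\beta}$ in place of $\sqrt{\mu\beta}$. If $\bar\gamma>s$, it follows from (a), so assume $\bar\gamma\le s$.

Let $\zeta$ be the mean of $\tilde A_t(\theta^*-\theta_1)$ over the block in line 3. Then $r'=(b-A\theta_1)+\bar\xi+\zeta$, and so

$$b-A(\theta_1+x')=-\bar\xi-\zeta+(r'-Ax'). \tag{13}$$

Lemma 3.1 and (11) give
$$\|\zeta\|_{L^2}\le11\bar\gamma\,\|\theta^*-\theta_1\|_{L^2}\le C\kappa^2(\bar\gamma/s)\Delta.$$
Consequently $\|r'\|_{L^2}\le C\kappa^2\Delta$. With comparator $A^{-1}r'$, inequalities (8) and (9) give $\|r'-Ax'\|\le200Z'^2\gamma'\|r'\|/s$. The last two terms in (13) thus have $L^2$ norm at most $C\kappa^4(\bar\gamma/s)\Delta$.

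It remains to bound the loss when the correction is rejected. On $\mathcal A^c$ we have $r\ne0$, so $p>0$. By (8) and (12),
$$1<\omega e/p\le Z(Z\gamma+\Lambda)/s.$$
Multiplying the first bound in (11) by the right side yields
$$\|1_{\mathcal A^c}(b-A\theta_1)\|_{L^2}\le C\kappa^4(\bar\gamma/s)\Delta.$$
Finally, $\ell(\hat\theta)\le\ell(\theta_1+x')+1_{\mathcal A^c}\,\ell(\theta_1)$. Take expectations and square roots, and apply the triangle inequality to (13) in the $M^{-1}$ norm. ∎

**Corollary 2.** Suppose also that $\|A\|\le\lambda_A$ and $\nu\le2\lambda_A$. Fix $\varepsilon\in(0,1]$ and $T\ge14/\varepsilon$. Let $n$ be the largest power of two not exceeding $\varepsilon T/14$, so that $m\ge(1-\varepsilon)T$. Consider either of the following cases.

(i) *No prior knowledge:* $\eta_0=T^{-1/2}$ and $T\ge\tau^2\lambda_A^2$. Put $\Gamma=1+\tau\nu^2$.

(ii) *One known number:* $\eta_0=1/H$ for some positive $H\ge\|A\|+\tau\nu$. Put $\Gamma=\tau\nu^2+H^2/T$.

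Then, with $\mathcal B=(\sigma^2+\Gamma R^2)/(\beta T)$,

$$\mathbb E\,\ell(\hat\theta)\le\min\Big\{\frac{C}{\varepsilon^2}\,\mathcal B,\ \ (1+\varepsilon)\,\mathcal E+\frac{C}{\varepsilon^5}\cdot\frac{\Gamma}{\mu\beta T}\,\mathcal B\Big\},$$

where the second entry is omitted if $\mu=0$.

*Proof.* In both cases, $\kappa\le4$, $n\ge\varepsilon T/28$, and $\bar\gamma^2\le C\Gamma/(\varepsilon^2T)$. Substitute these bounds into Theorem 1. In part (b), use $(x+y)^2\le(1+\varepsilon)x^2+2y^2/\varepsilon$. ∎

**Remark.** In case (ii), the choice $H=3\tau\lambda_A$ with $\tau\le T$ gives $\Gamma\le13\tau\lambda_A^2$. This strengthens Theorems 1 and 5 of Raj et al. (2022) while using less information. If the matrices are noiseless, then $\nu=0$ and the term in $R$ decays as $T^{-2}$.

For a fixed i.i.d. or Markov problem with $\mu>0$, case (i) with $\varepsilon=1/\log T$ gives
$$\limsup_{T\to\infty}\,T\,\mathbb E\,\ell(\hat\theta)\le\tfrac12\operatorname{tr}(M^{-1}\Sigma),$$
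where $\Sigma$ is the long-run covariance of $(\xi_t)$.

## 5 LOWER BOUNDS

A *$\tau$-lazy chain* starts from a distribution $P$. At each step it redraws its state from $P$ with probability $1/\tau$, and otherwise stays put. Conditional expectations of centered functions decay as $(1-1/\tau)^k$, so its mixing time is $O(\tau)$.

**The rate and the constant.** Both are optimal, by standard reductions to mean estimation. For the rate, let $d=1$, $M=\beta$ and $A_t=\lambda_A$. Let $b_t\in\{\pm\lambda_AR\}$ be a $\tau$-lazy chain with mean $\pm\epsilon\lambda_AR$, where $\epsilon^2=\tau/(12T)$ and $\tau\le T$. The expected number of draws is at most $2T/\tau$, so the two laws have Kullback–Leibler divergence at most $(2T/\tau)\cdot3\epsilon^2=1/2$. By Le Cam's method, every algorithm has expected loss at least $\tau\lambda_A^2R^2/(96\beta T)$ under one of them.

For the constant, take a known invertible $A$ and independent $b_t\sim\mathcal N(b,\Sigma)$. The sample mean is minimax for $b$, and its loss is $\operatorname{tr}(M^{-1}\Sigma)/(2T)$.

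**The price of not tuning.** An algorithm that acts on a weak noiseless signal must be vulnerable to rare, long bursts of noise.

**Theorem 3.** Let $d=1$, $M_t=M=\beta$ and $\theta_0=0$. Fix $T\ge1$ and $a,\sigma>0$, and put $b_0=\sigma/(2\sqrt T)$. Consider any randomized algorithm that, on the constant stream $(A_t,b_t)=(a,b_0)$, achieves $\ell(\hat\theta)\le\ell(0)/4$ with probability at least $1/2$.

Then, for every $\lambda\ge a$ and every integer $1\le\tau\le T$, there is a two-state $\tau$-lazy chain with $|A_t|\le\lambda$ and $\theta^*=0$ that satisfies Assumption 2.2 with parameters $\nu=\lambda$, $\sigma$ and $\tau$, and on which

$$\mathbb E\,\ell(\hat\theta)\ge2^{-10}\Big(\frac{\tau\lambda}{aT}\Big)^2\frac{\sigma^2}{\beta T}.$$

*Proof.* Give state 1 the stationary probability $\pi=\tau/(2T)$. State 0 emits $(a,b_0)$, and state 1 emits $(\lambda,-b_0(1-\pi)/\pi)$. Then $b=0$, $A\ge\pi\lambda$, and $\theta^*=0$.

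The conditions on $\tilde A_t$ hold because $|\tilde A_t|\le\lambda$ and $\sum_{k\ge1}(1-1/\tau)^k\le\tau$. Also $\xi_t=b_t$ has variance at most $b_0^2/\pi$. Hence
$$\mathbb E\Big(\sum_{t\in I}\xi_t\Big)^2\le2\tau|I|\,b_0^2/\pi=\sigma^2|I|.$$

The chain remains in state 0 throughout with probability $(1-\pi)(1-\frac1{2T})^{T-1}\ge1/4$. In that case the algorithm sees the constant stream, so it returns $\hat\theta\ge b_0/(2a)$ with conditional probability at least $1/2$. Thus
$$\mathbb E\,\ell(\hat\theta)\ge\frac18\cdot\frac1{2\beta}\Big(\frac{\pi\lambda b_0}{2a}\Big)^2,$$
which is the stated bound. ∎

To compare this with Theorem 1, take any algorithm that satisfies the bound in part (a) on noiseless scalar problems, for some $\eta_0$ and $n\ge T/28$. Put $a=c_1/(\eta_0T)$, where $c_1$ is a large constant and $T\ge c_1$. On the constant stream, $\kappa\le2$ and $\bar\gamma\le56a/c_1$, so the expected loss is at most $\ell(0)/8$. By Markov's inequality, Theorem 3 applies. It gives a problem with $R=0$ on which the expected loss is at least a constant times
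$$(\eta_0\tau\lambda)^2\,\frac{\sigma^2}{\beta T}.$$

This matches the term $\kappa^2\sigma^2/(\beta n)$ in Theorem 1(a) whenever $\eta_0\tau\lambda\ge1$. For $\eta_0=T^{-1/2}$, it shows that the threshold $\tau^2\lambda_A^2$ in Corollary 2(i) has the best possible order, whatever memory or computation is allowed.

## 6 IMPLICATIONS FOR GRADIENT TD LEARNING

Consider a trajectory of a behavior policy in a finite Markov decision process with discount factor $\gamma_{\rm d}$. Let $\phi_t$ and $\phi_t'$ be the features of the current and next states, $\mathsf r_t$ the reward, and $\rho_t\le\rho_{\max}$ the importance ratio. The mean squared projected Bellman error is the objective (1) for

$$A_t=\rho_t\phi_t(\phi_t-\gamma_{\rm d}\phi_t')^\top,\qquad b_t=\rho_t\mathsf r_t\phi_t,\qquad M=\mathbb E[\phi_t\phi_t^\top],$$

where expectations are taken in steady state. Each $A_t$ has rank at most one, so Algorithm 2 takes $O(d)$ time per transition.

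Suppose the behavior chain is irreducible and aperiodic and Assumption 2.1 holds. Then Corollary 2(i) applies with $\lambda_A=2\rho_{\max}\sup\|\phi\|^2$. The algorithm needs no bound on the features, rewards, importance ratios, eigenvalues, solution norm or mixing time.

The exact constant has a simple form for i.i.d. transitions. We have $\xi_t=\rho_t\delta_t\phi_t$, where $\delta_t$ is the TD error at $\theta^*$. If $\mathbb E[\rho_t^2\delta_t^2\mid\phi_t]\le V$, then $\Sigma\preceq VM$, and so $\mathcal E\le Vd/(2m)$. The leading term is then free of both $\mu$ and $\beta$, like the least-squares rate of Bach and Moulines (2013).

## 7 CONCLUSIONS

Unconstrained linear composition optimization can be solved at the optimal $O(\tau/(\beta T))$ rate, in one pass and with $O(d)$ memory, without knowing any problem parameter. This answers the question of Raj et al. (2022) on universal step-size algorithms. On invertible problems, the same method approaches the optimal leading constant. Its burn-in $\tau^2\lambda_A^2$ is unavoidable without prior knowledge.

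We have not optimized the absolute constants. We also do not claim that the powers $\kappa^6$ and $\kappa^4$ in Theorem 1 are tight, or that the term $\tau\nu^2R^2/(\beta T)$ is necessary when $\sigma$ is much smaller than $\sqrt\tau\,\nu R$. These questions remain open, as does the extension to nonlinear function approximation.
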